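# Instance-optimal stochastic optimization with recycled samples: Must the sample size grow polynomially with the condition number?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to attain the asymptotically optimal risk in smooth, strongly convex stochastic optimization with a Lipschitz Hessian. The gradient noise is Lipschitz in mean square, and the individual losses need not be convex. The sample threshold of Jiang and Pananjady contains the square root of the condition number. We remove this term, at the price of factors polylogarithmic in the dimension and the other problem parameters.

The result follows from a theorem on general stochastic equations, which needs no convexity or monotonicity. Suppose the mean has a bounded, boundedly invertible and Lipschitz Jacobian, and that in some Hilbert norm the noise increments have second moment at most $\chi$ times the squared increments of the mean. Then $\widetilde O(1+\chi)$ samples suffice to come within any fixed factor $1+\alpha$ of the asymptotically optimal residual, up to a polynomially small remainder. The algorithm does not need to know the norm, and the linear dependence on $\chi$ is necessary for every estimator. The running time is polynomial in the problem parameters, with a large exponent.

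## 1 Introduction

Suppose we wish to minimize $F(x)=\mathbb E[f(x,z)]$ over $\mathbb R^d$ from i.i.d. samples $z_1,\dots,z_n$, where $F$ is $\mu$-strongly convex and $L$-smooth. Let $x^\star$ be the minimizer, and write
$$A=\nabla^2F(x^\star),\qquad \Lambda=A^{-1}\,\mathrm{cov}(\nabla f(x^\star,z))\,A^{-1}.$$
The optimal mean squared error is asymptotically $\mathrm{trace}(\Lambda)/n$ [2, 3]. The finite-sample question is how large $n$ must be before this error can be attained.

Jiang and Pananjady [1] study this question when the gradient noise is $\zeta$-Lipschitz in mean square. For quadratic $F$, their algorithm VISOR has risk $O(\mathrm{trace}(\Lambda)/n)$ once
$$n\ \gtrsim\ \sqrt{L/\mu}+\zeta^2/\mu^2, \tag{1.1}$$
up to logarithms. For general $F$, they assume sub-exponential noise and need further terms that are linear in $d$.

The two terms in (1.1) have different origins. The second is statistical. The first comes from a lower bound on the number of gradient *evaluations* [6]. It counts samples only because VISOR discards each sample after at most two evaluations.

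### 1.1 An illustrative example: Can samples be reused?

The standard way to reuse samples is sample average approximation (SAA). Under a mean-square noise assumption it can fail completely.

Let $d\ge5$, and let $\psi$ be a smooth function supported on the unit ball with $0\le\psi\le1=\psi(0)$. Consider
$$f(x,z)=\tfrac12\|x\|_2^2+5n\,s\,\psi\big((x-u)/r\big),\qquad z=(s,u),$$
where $s$ is a random sign and $u$ is independent and uniform on $\{2\le\|u\|_2\le3\}$. For $r<1$ we have $L=\mu=1$, $x^\star=0$ and $\Lambda=0$. At every fixed point the Hessian of the noise has second moment $O_d(n^2r^{d-4})$, so $\zeta\to0$ as $r\to0$.

However, with probability tending to $1-2^{-n}$, the $n$ bumps are disjoint and one of them is negative. The empirical objective is then negative at the center of that bump and nonnegative outside the bumps. So SAA has error at least one.

The assumption controls a sample only at points chosen independently of it. An algorithm that takes many steps with few samples visits points that depend on all of them. This raises two questions.

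> **Q1.** Can samples be reused safely enough to remove the polynomial dependence on $L/\mu$, without introducing a polynomial dependence on $d$?
>
> **Q2.** The ratio $\zeta^2/\mu^2$ depends on a norm, which VISOR takes as input. Can one algorithm perform as if it knew the best norm?

### 1.2 Contributions and organization

We answer both questions affirmatively. Below, $K$ is a crude upper bound on the dimension and the other problem parameters. The sample sizes depend on it only through $\log K$.

1. **Stochastic equations with relative noise.** We consider an equation $G(x):=\mathbb E[g(x,z)]=0$ whose Jacobian is bounded, boundedly invertible and Lipschitz. We assume that the noise has relative level $\chi$ in a Hilbert norm $\|\cdot\|_*$ (Assumptions 1 and 2). Theorem 5.1 gives an estimator with
$$\big(\mathbb E\|G(\widehat x_n)\|_*^2\big)^{1/2}\le(1+\alpha)\sqrt{\mathbb E\|g(x^\star,z)\|_*^2/n}+K^{-2}$$
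whenever $n\gtrsim\alpha^{-4}(1+\chi)\log^{12}K$. The estimator uses neither $\chi$ nor the norm.

2. **Instance-optimality without the optimization term.** Assume the setting of [1], with Hessian Lipschitz constant $L_H$ and only second moments. Theorem 5.2 gives risk at most $(1+\alpha)\,\mathrm{trace}(\Lambda)/n$ whenever
$$n\gtrsim\alpha^{-5}\Big(1+\frac{\zeta^2}{\mu^2}+L_H^2\,\mathrm{trace}(\Lambda)\Big)\log^{13}K .$$
When the noise terms are bounded and $K$ is polynomial in $L/\mu$, the threshold falls from $\sqrt{L/\mu}$ to a power of $\log(L/\mu)$.

3. **Optimality.** Every estimator with the guarantee in item 1 needs $n\ge4\chi\log K$ (Proposition 6.1). So that threshold is optimal up to logarithmic factors.

These results are consistent with oracle lower bounds, because our algorithms evaluate each sample polynomially many times.

Section 2 gives the assumptions and examples. Section 3 introduces our main device and applies it to linear equations. Section 4 develops the nonlinear inner loop, Section 5 gives the overall guarantees, and Section 6 gives the lower bound. The longer proofs are in the appendix.

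### 1.3 Related work

**One-pass methods.** Streaming SVRG [4] and ROOT-SGD [5] attain the optimal leading constant after a number of samples polynomial in the condition number. VISOR [1] is the closest work. We keep its outer loop and replace its inner loop. Under a related relative noise condition, accelerated SGD needs a number of samples proportional to the noise level times $\sqrt{L/\mu}$ [7].

**Methods that reuse samples.** When every sample loss is convex, regularized SAA can be analyzed by stability [8]. Foster et al. [9] obtain logarithmic dependence on smoothness in this way, and ask whether convexity of the samples can be dropped. We drop it, but under a different noise assumption from their uniform variance bound. The mean-square Lipschitz condition also appears in federated optimization as second-order similarity, where Khaled and Jin [10] obtain rates free of $L$ for strongly convex components.

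For nonconvex samples, uniform convergence [11] needs $n$ at least of order $d$. General tools from adaptive data analysis [12] have an overhead polynomial in $d$ and in the number of iterations. We know of no earlier bound under the assumptions of [1] that is polylogarithmic in both $d$ and $L/\mu$.

**Sources of the technique.** Several ingredients have precedents.

- Telescoping over nested anchor points appears in nested variance reduction [13] and multilevel Picard iteration [14].
- Comparison with sequences that omit some of the data is the leave-one-out method [15].
- Saks and Zhou [16] reuse randomness after making intermediate results canonical by random perturbation and rounding.
- Contraction and Gaussian noise hide old influences in privacy amplification by iteration [17].
- Newton continuation is classical [18].

To our knowledge, the replica array of Section 3, which combines these ideas, is new.

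### 1.4 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms. A Hilbert norm is a norm induced by an inner product. For a random vector $U$ we write $\|U\|_{L^2}=(\mathbb E\|U\|_*^2)^{1/2}$, with $\|\cdot\|_*$ the norm in Assumption 2. For scalars, $\|\cdot\|_{L^2}$ has its usual meaning. The letter $C$ denotes universal constants that may change from line to line. Running time counts evaluations of $g$, Gaussian draws and real arithmetic operations.

## 2 Formal setup and examples

Let $g(x,z)\in\mathbb R^d$ be measurable, with a finite second moment for each $x\in\mathbb R^d$. Write
$$G(x)=\mathbb E[g(x,z)],\qquad \eta(x,z)=g(x,z)-G(x).$$
In optimization, $g=\nabla f$ and $G=\nabla F$. An algorithm may evaluate $g(\cdot,z_i)$ at any number of adaptively chosen points. It is given a number $K\ge\max\{3,d\}$ for which the following assumptions hold.

**Assumption 1.** The map $G$ is differentiable, and for all $x,y$,
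$$\|\nabla G(x)\|_2\le K,\qquad\|\nabla G(x)^{-1}\|_2\le K,\qquad\|\nabla G(x)-\nabla G(y)\|_2\le K\|x-y\|_2 .$$

By Hadamard's global inverse theorem [19], a $C^1$ map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a bijection. Hence $G$ has a unique root $x^\star$, and $G^{-1}$ is $K$-Lipschitz.

**Assumption 2.** There are a number $\chi\ge0$, a metric $\rho$ on $\mathbb R^d$, and a Hilbert norm with $K^{-1}\|v\|_2\le\|v\|_*\le K\|v\|_2$, such that for all $x,y$,
$$\rho(x,y)\le\|G(x)-G(y)\|_*,\qquad \mathbb E\|\eta(x,z)-\eta(y,z)\|_*^2\le\chi\,\rho(x,y)^2 .$$

The assumption is weakest when $\rho(x,y)=\|G(x)-G(y)\|_*$. A smaller metric gives a sharper conclusion in Theorem 4.1. We write $\sigma_\star=\|g(x^\star,z)\|_{L^2}$.

**Example 1: Strongly convex optimization.** Let $\|\cdot\|$ be a Hilbert norm with dual $\|\cdot\|_*$. Assumptions A and B of [1] require that $F$ be $\mu$-strongly convex and $L$-smooth in this norm, and that
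$$\|A^{-1}(\nabla^2F(x)-\nabla^2F(y))\|\le L_H\|x-y\|,\qquad \mathbb E\|\eta(x,z)-\eta(y,z)\|_*^2\le\zeta^2\|x-y\|^2 .$$
Our assumptions then hold with $\rho(x,y)=\mu\|x-y\|$ and $\chi=\zeta^2/\mu^2$. The number $K$ can be taken polynomial in $d$, $L$, $1/\mu$, $L_H$ and the constants comparing $\|\cdot\|$ with $\|\cdot\|_2$. The same $\rho$ and $\chi$ apply to strongly monotone equations, including strongly convex–concave saddle problems. ♣

**Example 2: Linear equations.** Let $g(x,z)=A_zx+b_z$, where $A=\mathbb E A_z$ is invertible but need not be symmetric. Given a Hilbert norm $\|\cdot\|$, take
$$\|v\|_*=\|A^{-1}v\|,\qquad \rho(x,y)=\|x-y\|,\qquad \chi=\sup_{\|v\|=1}\mathbb E\|A^{-1}(A_z-A)v\|^2 .$$
Here the residual $\|G(x)\|_*$ equals the error $\|x-x^\star\|$. For least squares in the Hessian norm, $\chi$ is at most the statistical condition number $\tilde\kappa$ of [1]. VISOR needs the population Hessian to run in that norm. ♣

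**Example 3: Randomly weighted gradients.** Let $g(x,z)=M_z\nabla F(x)+\xi_z$ with $\mathbb EM_z=I$ and $\mathbb E\xi_z=0$. Assumption 2 holds in the Euclidean norm with $\chi=\|\mathbb E(M_z-I)^\top(M_z-I)\|_2$. In that norm, $\zeta^2/\mu^2$ can be as large as $(L/\mu)^2\chi$. ♣

## 3 Warmup: Replica arrays and linear equations

Suppose we want to estimate $G(x)-G(0)$ at a point $x$ that depends on the data. We join $0$ to $x$ by a chain of points that approach $x$ geometrically. Each link is measured with a block of samples on which neither of its endpoints depends.

The points of the chain are *replicas* of $x$, computed with some of the blocks replaced. Each replica needs its own chain. We close up this family on a discrete torus, so that a block reappears only after its influence has decayed.

Let $C_0$ be a large universal constant, and let $k$ be the least positive integer with $(2k)^k\ge K^{C_0}$. Set
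$$m=2k,\qquad V=m^k,\qquad\delta=\frac1{6m^3}. \tag{3.1}$$
Then $k=O(\log K)$, $V=K^{O(1)}$ and $(6\delta)^k=V^{-3}$.

We write $\Pi$ for any quantity bounded by $(Km)^C$, with $C$ independent of $C_0$. Only finitely many such quantities occur. Since $(Km)^C\le V^{C/C_0+C/k}$, we may fix $C_0$ so large that each of them is at most $V^{1/20}$.

### 3.1 Replica arrays

Let $\Gamma$ be a bijection of $\mathbb R^d$ with $\Gamma(0)=0$, such that $\Gamma$ and $\Gamma^{-1}$ are $K$-Lipschitz. Let $\rho$ be a metric with $\rho(x,y)\le\|\Gamma(x)-\Gamma(y)\|_*$.

For $1\le l\le k$ and $i\in\mathbb Z_m$, we are given independent random maps $h_{l,i}$. Their errors $e_{l,i}=h_{l,i}-\Gamma$ satisfy, for all fixed $x,y$,
$$\|e_{l,i}(x)-e_{l,i}(y)\|_{L^2}\le\epsilon\,\rho(x,y),\qquad\text{where } 2k\epsilon\le\delta. \tag{3.2}$$

An *array* is a family $X=(X_c)_{c\in\mathbb Z_m^k}$ of $V$ points of $\mathbb R^d$. For $1\le l\le k$, let $c[l]$ be obtained from $c$ by adding one to coordinates $l,\dots,k$. By convention, $X_{c[0]}=0$. For a target $\theta\in\mathbb R^d$, define
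$$r_c^\theta(X)=\sum_{l=1}^k\big[h_{l,c_l}(X_{c[l]})-h_{l,c_l}(X_{c[l-1]})\big]-\theta,$$
$$E_c(X)=\sum_{l=1}^k\big[e_{l,c_l}(X_{c[l]})-e_{l,c_l}(X_{c[l-1]})\big],\qquad(\Phi_\theta X)_c=\Gamma^{-1}\big(\theta-E_c(X)\big).$$
The residual $r_c^\theta$ is computable from the data. The map $\Phi_\theta$ is used only in the analysis. By telescoping,
$$r_c^\theta(X)=\Gamma(X_{c[k]})+E_c(X)-\theta=\Gamma(X_{c[k]})-\Gamma\big((\Phi_\theta X)_c\big). \tag{3.3}$$

Section 4 uses further random objects $W$ and $\mathsf S_i$, $i\in\mathbb Z_m$. These are independent of each other and of the maps $h_{l,i}$.

We say that a random array has *age at most $a$* if each $X_c$ is a function of
$$W,\qquad h_{l,\,c_l+j},\qquad\mathsf S_{c_k+j}\qquad(1\le l\le k,\ \ 0\le j<a).$$
Applying $\Phi_\theta$ increases the age by at most one.

Define
$$\mathrm{dist}(X,Y)=\max_c\|\Gamma(X_c)-\Gamma(Y_c)\|_{L^2}.$$
For $1\le l\le k$, let $D_l(X)$ be the maximum of $\|\Gamma(X_c)-\Gamma(X_{c'})\|_{L^2}$ over pairs $c,c'$ that agree in their first $l-1$ coordinates. Set $D_0(X)=2\,\mathrm{dist}(X,0)$, so that $D_0\ge D_1\ge\dots\ge D_k$.

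**Lemma 3.1.** *If $X$ and $Y$ have age at most $m-1$, then:*

*(a) $\|E_c(X)-E_c(Y)\|_{L^2}\le2k\epsilon\max_{c'}\|\rho(X_{c'},Y_{c'})\|_{L^2}\le\delta\,\mathrm{dist}(X,Y)$ for every $c$;*

*(b) $D_l(\Phi_\theta X)\le\delta D_{l-1}(X)$ for $1\le l\le k$.*

*Proof.* The map $e_{j,c_j}$ is evaluated only at the origin and at entries whose $j$th index is $c_j+1$. At level $j$, those entries depend only on $h_{j,c_j+1},\dots,h_{j,c_j+m-1}$. They are therefore jointly independent of $h_{j,c_j}$, and (3.2) applies conditionally on them. Part (a) follows by comparing the at most $2k$ evaluations one by one.

For (b), let $c$ and $c'$ agree in their first $l-1$ coordinates. We bound $E_c(X)-E_{c'}(X)$ link by link.

If $j<l$, the two $j$th links use the same map, and the indices of corresponding endpoints agree in their first $l-1$ coordinates. Their difference has norm at most $2\epsilon D_l(X)$.

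If $j\ge l$, each of the two links has norm at most $\epsilon D_{j-1}(X)$. For $j\ge2$, this holds because $c[j]$ and $c[j-1]$ differ only in coordinate $j-1$. For $j=1$, it holds by the definition of $D_0$.

Every $j$ thus contributes at most $2\epsilon D_{l-1}(X)$. ∎

Let $X^{(0)}=\Phi_\theta0$, which is the deterministic array with all entries $\Gamma^{-1}(\theta)$. Put $X^{(j+1)}=\Phi_\theta X^{(j)}$. The *reference array* is $X^\theta=X^{(k)}$. It has age at most $k$, and it vanishes when $\theta=0$.

**Lemma 3.2.** *For all $\theta,\theta'$ and $c$:*

*(a) $\|\Gamma(X_c^\theta)-\theta\|_{L^2}\le4k\epsilon\,\rho(\Gamma^{-1}(\theta),0)$;*

*(b) $\mathrm{dist}(X^\theta,X^{\theta'})\le2\|\theta-\theta'\|_*$ and $\mathrm{dist}(\Phi_\theta X^\theta,X^\theta)\le\delta^{k+1}\|\theta\|_*$;*

*(c) $D_k(X^\theta)\le2\delta^k\|\theta\|_*$ and $\|r_c^\theta(X^\theta)\|_{L^2}\le3\delta^k\|\theta\|_*$.*

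*Proof.* Let $u_j=\max_c\|\Gamma(X^{(j)}_c)-\theta\|_{L^2}$. Then $u_0=0$. Lemma 3.1(a) with $Y=0$ gives $u_{j+1}\le2k\epsilon\,(\rho(\Gamma^{-1}(\theta),0)+u_j)$, which proves (a).

The same lemma gives
$$\mathrm{dist}(\Phi_\theta X,\Phi_{\theta'}Y)\le\|\theta-\theta'\|_*+\delta\,\mathrm{dist}(X,Y)$$
for arrays of age at most $m-1$. Iterating this inequality proves (b).

Applying Lemma 3.1(b) $k$ times gives the first bound in (c). The second follows from the first, together with (b) and (3.3). ∎

The reference array solves the population equation only to relative accuracy about $\delta$. It solves the *computable* equations $r_c^\theta(X)=0$ and $X_c=X_{c[k]}$ to accuracy about $\delta^k$. This is small enough to absorb the polynomial factors in $K$ that arise below.

### 3.2 Solving linear equations

Let $\mathrm{clip}_\theta(x)$ equal $x$ if $\|x\|_2\le2K^3\|\theta\|_2$, and zero otherwise. Then
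$$\|\Gamma(\mathrm{clip}_\theta(x))-\theta\|_*\le\min\big\{\|\Gamma(x)-\theta\|_*,\ 3K^6\|\theta\|_*\big\}. \tag{3.4}$$
Indeed, a rejected point has $\|\Gamma(x)\|_*>2\|\theta\|_*$, and a retained point has $\|\Gamma(x)\|_*\le2K^6\|\theta\|_*$.

Now suppose that $\Gamma$ and all the $h_{l,i}$ are linear. Let $\widehat X$ be the minimum-norm minimizer of the least-squares objective
$$\mathcal L(X)=\sum_c\Big(\|r_c^\theta(X)\|_2^2+\|X_c-X_{c[k]}\|_2^2\Big).$$
Write $\mathbf 0$ for the zero index in $\mathbb Z_m^k$.

**Proposition 3.3.** *In this linear setting, for every fixed $\theta$, the vector $u=\mathrm{clip}_\theta(\widehat X_{\mathbf 0})$ satisfies $\|\Gamma u-\theta\|_{L^2}\le3\delta\|\theta\|_*$.*

The proof is in Appendix A.1.

## 4 The inner-loop algorithm

Given an anchor $\tilde x$ and a vector $b$, the inner loop approximates the point $\underline x$ defined by
$$G(\underline x)=G(\tilde x)+b.$$
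We translate coordinates so that $\tilde x=0$, and set $\Gamma(x)=G(x)-G(0)$.

For nonlinear samples, the array equations can have spurious solutions. We therefore move the target slowly from $0$ to $b$ and follow the reference array by Newton steps.

These steps need Jacobian estimates. Let $\bar g$ be the average of $g(\cdot,z)$ over a block of samples. Attach to the block independent standard Gaussian vectors $w_1,\dots,w_q$, and set
$$H(y)=\frac1{qs}\sum_{j=1}^q\big(\bar g(y+sw_j)-\bar g(y)\big)w_j^\top,\qquad s=\frac\delta{16kK^5},\quad q=\lceil s^{-2}\rceil. \tag{4.1}$$

**Algorithm 1: Recycle$(\tilde x,b)$, with $N$ samples and parameter $K$.**

1. Split the samples into $km(m+1)$ blocks of size $B=\lfloor N/(km(m+1))\rfloor$. The averages of $g$ over the first $km$ blocks are the maps $h_{l,i}$.
2. Divide the other blocks into $m$ groups of $km$ blocks. Let $\mathsf S_i(y,r)$ be the output of Proposition 3.3 for target $r$, computed from the $km$ matrices $H(y)$ of group $i$.
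3. Set $T=\lceil V^{7/6}\rceil$, $\theta_t=tb/T$ and $Y=0$. For $t=1,\dots,T$:
   - Add an independent $N(0,T^{-2}I_d)$ vector to every entry of $Y$.
   - Perform $k$ *sweeps*. A sweep updates all entries simultaneously by
$$Y_c\leftarrow Y_{c[k]}-\mathsf S_{c_k}\big(Y_{c[k]},\,r_c^{\theta_t}(Y)\big).$$
4. Return $\widehat x=\tilde x+\mathrm{clip}_b(Y_{\mathbf 0})$.

The same samples are used in all $T$ phases. The running time is $NK^{O(1)}$.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, $\|b\|_2\le K$, and $N\ge C(1+\chi)\log^{11}K$. Then*
$$\|G(\widehat x)-G(\underline x)\|_{L^2}\le C\sqrt{\frac{\chi\log^5K}N}\;\rho(\underline x,\tilde x)+\frac1K .$$

The condition on $N$ ensures that $B\ge1$ and
$$\epsilon:=\sqrt{\chi/B}\le\delta/(4k).$$
Since $\|\cdot\|_*$ is a Hilbert norm, the block averages satisfy (3.2) with this $\epsilon$. The proof of the theorem uses three lemmas.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, for all fixed $y$ and $r$,*
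$$\|\nabla\Gamma(y)\,\mathsf S_i(y,r)-r\|_{L^2}\le3\delta\|r\|_* .$$

The proof is in Appendix A.2.

Each sweep increases the age of the array, and Lemma 3.1 applies only below age $m$. The added Gaussian noise resolves this difficulty. At the start of every phase, it lets us replace the current array by a reference array, whose age is only $k$.

**Lemma 4.3.** *Let vectors $U_0,\dots,U_T$ and maps $\Psi_1,\dots,\Psi_T$ be functions of some random data. Let $W,W_1,\dots,W_T$ be standard Gaussian vectors, independent of each other and of the data. Define $Z_0=U_0$ and $Z_t=\Psi_t(Z_{t-1}+W_t/T)$. Write $\varphi(v)=\min\{1,T\|v\|_2\}$. Then*
$$\mathbb E\,\varphi(Z_T-U_T)\le\sum_{t=1}^T\mathbb E\,\varphi\big(\Psi_t(U_{t-1}+W/T)-U_t\big).$$

*Proof.* Condition on the data and on $W_1,\dots,W_{t-1}$. The laws $N(Z_{t-1},T^{-2}I)$ and $N(U_{t-1},T^{-2}I)$ are within total variation distance $\varphi(Z_{t-1}-U_{t-1})$. The function $v\mapsto\varphi(\Psi_t(v)-U_t)$ takes values in $[0,1]$. Therefore
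$$\mathbb E\,\varphi(Z_t-U_t)\le\mathbb E\,\varphi(Z_{t-1}-U_{t-1})+\mathbb E\,\varphi\big(\Psi_t(U_{t-1}+W/T)-U_t\big).$$
Summing over $t$ completes the proof. ∎

From now on, $\Psi_t$ denotes the $k$ sweeps of phase $t$, and arrays are viewed as vectors in $\mathbb R^{dV}$.

**Lemma 4.4.** *Under the hypotheses of Theorem 4.1, for every $t$,*
$$\mathbb E\,\varphi\big(\Psi_t(X^{\theta_{t-1}}+W/T)-X^{\theta_t}\big)\le\Pi\,\big(VT^{-2}+TV^{-5/2}\big).$$

The proof is in Appendix A.3.

*Proof of Theorem 4.1.* Apply Lemma 4.3 with $U_t=X^{\theta_t}$. By Lemma 4.4, the final array $Y$ satisfies
$$\mathbb E\,\varphi(Y-X^b)\le\Pi\,(V/T+T^2V^{-5/2})\le\Pi V^{-1/6}.$$
By (3.4) and $\|b\|_*\le K^2$,
$$\|\Gamma(\widehat x)-b\|_*\le\|\Gamma(X^b_{\mathbf 0})-b\|_*+3K^8\varphi(Y-X^b).$$
Take $L^2$ norms, and use $\varphi^2\le\varphi$ and Lemma 3.2(a). This gives
$$\|\Gamma(\widehat x)-b\|_{L^2}\le4k\epsilon\,\rho(\underline x,\tilde x)+\Pi V^{-1/12}.$$
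The last term is at most $1/K$, and $4k\epsilon\le C\sqrt{\chi k^5/N}$. ∎

## 5 Instance-dependent guarantees for the overall algorithm

The outer loop is that of VISOR [1], with most of the samples placed in the last epoch.

**Algorithm 2, with $n$ samples, initial point $x_0$, and parameters $K$ and $\alpha\in(0,1]$.**

1. For a large universal constant $C_1$, set $K_1=K^{C_1}$, $J=\lceil\log_2K_1\rceil$ and $N=\lfloor\alpha n/(4J)\rfloor$. Let $N_j=N$ for $j<J$, and $N_J=n-(2J-1)N$.
2. For $j=1,\dots,J$:
   - Let $-b_j$ be the average of $g(x_{j-1},z)$ over $N_j$ fresh samples. If $\|b_j\|_2>K_1$, stop and return $x_0$.
   - Set $x_j=\mathrm{Recycle}(x_{j-1},b_j)$, using $N$ fresh samples and parameter $K_1$.
3. Return $x_J$.

### 5.1 General stochastic equations

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold, with $\|x_0-x^\star\|_2\le K$ and $\sigma_\star\le K$. If*
$$n\ge C\alpha^{-4}(1+\chi)\log^{12}K,$$
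*then the output $\widehat x_n$ of Algorithm 2 satisfies*
$$\big(\mathbb E\|G(\widehat x_n)\|_*^2\big)^{1/2}\le(1+\alpha)\frac{\sigma_\star}{\sqrt n}+K^{-2}.$$
*The running time is $nK^{O(1)}$.*

The algorithm does not use $\chi$, $\rho$ or $\|\cdot\|_*$. The conclusion therefore holds simultaneously in every norm for which the hypotheses are met. In Example 2 it is directly a bound on the estimation error.

*Proof.* Let $\gamma=C\sqrt{\chi\log^5K_1/N}$ be the factor in Theorem 4.1. We may assume that $\gamma\ge\sqrt{\chi/N}$. The condition on $n$ makes Theorem 4.1 applicable, and it gives
$$\gamma\le\frac16,\qquad\frac{26\gamma}{\sqrt N}\le\frac\alpha{4\sqrt n},\qquad\frac1{\sqrt{N_J}}\le\frac{1+\alpha/2}{\sqrt n}. \tag{5.1}$$

Let $\underline x_j=G^{-1}(G(x_{j-1})+b_j)$. We first analyze an auxiliary run that never stops early, and instead sets $x_j=\underline x_j$ when $\|b_j\|_2>K_1$.

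Let $\xi_j$ and $\Delta_j$ be the averages of $g(x^\star,z)$ and of $\eta(x_{j-1},z)-\eta(x^\star,z)$ over the $j$th batch. Then $G(\underline x_j)=-\xi_j-\Delta_j$. Define
$$u_j=\|\rho(x_j,x^\star)\|_{L^2},\qquad\omega_j=\|G(x_j)+\xi_j\|_{L^2},\qquad o=\max_j\|\rho(G^{-1}(-\xi_j),x^\star)\|_{L^2}.$$
Assumption 2 gives $\|\Delta_j\|_{L^2}\le\gamma u_{j-1}$. By the triangle inequality, $\|\rho(\underline x_j,x_{j-1})\|_{L^2}\le(1+\gamma)u_{j-1}+o$. Applying Theorem 4.1 conditionally on $(x_{j-1},b_j)$ yields
$$\omega_j\le3\gamma u_{j-1}+\gamma o+1/K_1,\qquad u_j\le o+\omega_j .$$
Since $u_0\le K^3$, induction gives $u_j\le2^{-j}K^3+4o+2/K_1$. Consequently,
$$\omega_J\le13\gamma o+2K^3/K_1. \tag{5.2}$$

Now $o\le\sigma_\star/\sqrt N$ and $\|\xi_J\|_{L^2}=\sigma_\star/\sqrt{N_J}$. By (5.1), the auxiliary run satisfies
$$\|G(x_J)\|_{L^2}\le(1+\alpha)\sigma_\star/\sqrt n+2K^3/K_1.$$

The same estimates give $\mathbb E\|b_j\|_2^2\le CK^8$. So the actual run stops early with probability at most $CJK^8/K_1^2$, and otherwise it agrees with the auxiliary run. When it stops early, its residual is at most $K^3$. For large $C_1$, the two remainder terms sum to at most $K^{-2}$. ∎

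### 5.2 Strongly convex optimization

In Example 1, let $v_\star=\mathbb E\|A^{-1}\nabla f(x^\star,z)\|^2$. In the Euclidean norm, $v_\star=\mathrm{trace}(\Lambda)$.

**Theorem 5.2.** *Consider the setting of Example 1. Let $K$ be as in Theorem 5.1, with in addition $K\ge\max\{n,1/\mu,1/v_\star\}$. If $\alpha\in(0,1]$ and*
$$n\ge C\alpha^{-5}\Big(1+\frac{\zeta^2}{\mu^2}+L_H^2v_\star\Big)\log^{13}K,$$
*then a safeguarded version of Algorithm 2, using $n$ samples and time $K^{O(1)}$, satisfies*
$$\mathbb E\|\widehat x_n-x^\star\|^2\le(1+\alpha)\frac{v_\star}n .$$

The safeguard is a final projection. Unlike Algorithm 2, it uses $L_H$ and the norm. The proof is in Appendix B.

Compared with [1, Corollary 5.8], this threshold has no term $\sqrt{L/\mu}$ and no explicit polynomial factor of $d$, and it needs no light-tail assumption. The costs are the larger logarithmic factors and the running time.

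## 6 A lower bound for all estimators

A standard rare-event construction shows that the linear dependence on $\chi$ cannot be improved.

**Proposition 6.1.** *For every $\chi>0$ and $\sigma\ge0$, there are two one-dimensional instances of Example 1, with $\mu=L=1$, $L_H=0$, $\zeta^2=\chi$, $\sigma_\star=\sigma$ and $|x^\star|=1$, that have the following property. Every estimator that observes $n$ complete sample functions has $\mathbb E|\widehat x_n-x^\star|^2\ge e^{-n/\chi}$ on one of them.*

*Proof.* Let $p=1/(1+\chi)$ and $\theta\in\{-1,1\}$. Take
$$f(x,z)=\frac\beta{2p}(x-\theta)^2+\sigma sx,$$
where $\beta\sim\mathrm{Bernoulli}(p)$ and $s$ is an independent random sign. Then $G(x)=x-\theta$ and $\zeta^2=(1-p)/p=\chi$.

With probability $(1-p)^n\ge e^{-n/\chi}$, every $\beta_i$ vanishes. On that event the observed functions have the same law under both values of $\theta$. The squared error, averaged over $\theta$, is then at least one. ∎

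Taking $\sigma=0$ shows that the conclusion of Theorem 5.1 requires $n\ge4\chi\log K$.

In Theorem 5.2, the leading constant one is asymptotically unimprovable in the local minimax sense [3]. The remaining term $L_H^2v_\star$ is the one that appears in the lower bounds of [1, Section 6].

## 7 Discussion

Under a mean-square relative noise condition, the conditioning of a regular stochastic equation affects the required number of samples only polylogarithmically. The polynomial cost can be moved entirely into computation.

We do not propose the algorithm for practical use. It stores polynomially many replicas, and the exponents in both the running time and the logarithms are large. The bounds are also not dimension-free, since $K\ge d$. It would be useful to know the optimal power of $\log K$, and whether a simple multi-pass gradient method can have a comparable guarantee. Another direction is to extend the analysis to noise measured in a norm that varies with the point, as in self-concordant problems.

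# Appendix

## A Proofs deferred from Sections 3 and 4

### A.1 Proof of Proposition 3.3

The case $\theta=0$ is immediate, so by homogeneity we assume $\|\theta\|_*=1$. Equip arrays with the norm $|U|^2=\sum_c\|U_c\|_*^2$. Let $\Gamma$ act on arrays entrywise, and define a random linear operator $\mathcal E$ by $(\mathcal E\,\Gamma X)_c=E_c(X)$. We bound
$$P=\Gamma(\widehat X-X^\theta).$$

**The residual is small.** By (3.3), every array satisfies
$$\big((I+\mathcal E)\Gamma X\big)_c-\theta=\Gamma(X_c-X_{c[k]})+r_c^\theta(X).$$
The array on the right has norm at most $2K^2\sqrt{\mathcal L(X)}$. Since $\mathcal L(\widehat X)\le\mathcal L(X^\theta)$, Lemma 3.2(c) gives
$$\mathbb E|(I+\mathcal E)P|^2\le16K^4\,\mathbb E\,\mathcal L(X^\theta)\le\Pi V\delta^{2k}. \tag{A.1}$$

**The system is well conditioned.** Choose an orthonormal basis consisting of $dV$ deterministic arrays. For each basis array $U$ and each $j\le k$, we have $(-\mathcal E)^jU=\Gamma\,\Phi_0^j(\Gamma^{-1}U)$. Lemma 3.1(a) therefore gives $\mathbb E|\mathcal E^jU|^2\le V\delta^{2j}$. Bounding the operator norm by the Hilbert–Schmidt norm, we obtain
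$$\mathbb E\|\mathcal E^j\|_{\rm op}^2\le dV^2\delta^{2j}. \tag{A.2}$$

**Conclusion.** We have the identity
$$P=\sum_{j=0}^{k-1}(-\mathcal E)^j(I+\mathcal E)P+(-\mathcal E)^kP.$$
By (A.2), the event $\|\mathcal E^k\|_{\rm op}\le1/2$ fails with probability at most $2\sqrt d\,V\delta^k$. On this event,
$$|P|\le2\,|(I+\mathcal E)P|\sum_{j<k}\|\mathcal E^j\|_{\rm op}.$$
The Cauchy–Schwarz inequality, (A.1) and (A.2) now give
$$\mathbb E\min\{1,|P|\}\le\Pi V^{3/2}\delta^k\le\Pi V^{-3/2}.$$
By (3.4),
$$\|\Gamma u-\theta\|_*\le\|\Gamma X^\theta_{\mathbf 0}-\theta\|_*+3K^6\min\{1,|P|\}.$$
The first term has $L^2$ norm at most $2\delta$, by Lemma 3.2(a). The second has $L^2$ norm at most $\Pi V^{-3/4}\le\delta$. ∎

### A.2 Proof of Lemma 4.2

Write $Q=\nabla\Gamma(y)$. We show that for every fixed $v$,
$$\|(H(y)-Q)v\|_{L^2}\le\frac\delta{2k}\|Qv\|_*. \tag{A.3}$$
The $km$ matrices in a group are independent. Given (A.3), the lemma follows from Proposition 3.3, applied to the linear map $Q$ and the metric $\|Q(x-x')\|_*$.

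Take $\|v\|_2=1$. For a standard Gaussian vector $w$, put $t=\langle w,v\rangle$ and $w'=w-tv$. Conditionally on the samples, $H(y)v$ is the average of $q$ independent copies of
$$\Xi=\big(\bar g(y+sw)-\bar g(y)\big)\,t/s.$$
Since $t$ is centered and independent of $w'$,
$$\mathbb E_w\Xi=\mathbb E_w\Big[\big(\bar g(y+sw)-\bar g(y+sw')\big)\,t/s\Big].$$
Assumption 1 gives
$$G(y+sw)-G(y+sw')=st\,Qv+R,\qquad\|R\|_*\le K^2s^2\|w\|_2|t|.$$
For fixed $w$, the noise in the corresponding difference of $\bar g$ has $L^2$ norm at most $\epsilon\|st\,Qv+R\|_*$. Minkowski's inequality then yields
$$\|\mathbb E_w\Xi-Qv\|_{L^2}\le\epsilon\|Qv\|_*+2K^2s\sqrt{3d}.$$

We also have $\|\Xi\|_{L^2}\le2K^2\sqrt{3d}$, so averaging $q$ copies adds an error of at most $2K^2\sqrt{3d/q}$. Using $3d\le K^2$ and $\|Qv\|_*\ge K^{-2}$, the total relative error is at most
$$\epsilon+2K^5(s+q^{-1/2})\le\delta/(2k).$$
This proves (A.3). ∎

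### A.3 Proof of Lemma 4.4

Write $\theta=\theta_t$, $X=X^\theta$ and $\nu=\delta^k\|\theta\|_*\le K^2V^{-3}$. Set $r_0=\delta/(2K^{10})$.

Define a *modified sweep* of an array $Y$ as follows. It updates entry $c$ as in Algorithm 1 if $\|r_c^\theta(Y)\|_*\le r_0$. Otherwise it sets that entry to $(\Phi_\theta Y)_c$. A modified sweep increases the age by at most one.

Let $Y^0=X^{\theta_{t-1}}+W/T$, and let $Y^1,\dots,Y^k$ be obtained by modified sweeps. For $j<k$, the array $Y^j$ has age at most $k+j\le m-1$.

**One Newton step.** Fix $j<k$ and $c$. Put
$$y=Y^j_{c[k]},\qquad r=r_c^\theta(Y^j),\qquad u=\mathsf S_{c_k}(y,r).$$
Every array entry used to compute $(y,r)$ has last index $c_k+1$. Hence $(y,r)$ is independent of $\mathsf S_{c_k}$.

By (3.3) and Taylor's theorem,
$$\Gamma(y-u)-\Gamma\big((\Phi_\theta Y^j)_c\big)=r-\nabla\Gamma(y)u+R,\qquad\|R\|_*\le\tfrac12K^2\|u\|_2^2 .$$
Clipping ensures $\|u\|_2\le2K^3\|r\|_2$, so $\|R\|_*\le2K^{10}\|r\|_*^2$. This is at most $\delta\|r\|_*$ when $\|r\|_*\le r_0$. Applying Lemma 4.2 conditionally on $(y,r)$ gives
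$$\mathrm{dist}(Y^{j+1},\Phi_\theta Y^j)\le4\delta\max_c\|r_c^\theta(Y^j)\|_{L^2}. \tag{A.4}$$

**Contraction.** Let $a_j=\mathrm{dist}(Y^j,X)$. Lemma 3.2(b) and $\|b\|_*\le K^2$ give
$$a_0\le\frac{2K^2+K^2\sqrt d}T\le\frac\Pi T.$$
By (3.3) and Lemmas 3.1(a) and 3.2(c),
$$\|r_c^\theta(Y^j)\|_{L^2}\le(1+\delta)a_j+3\nu. \tag{A.5}$$
Combining (A.4) and (A.5) with Lemmas 3.1(a) and 3.2(b), we obtain
$$a_{j+1}\le4\delta\big((1+\delta)a_j+3\nu\big)+\delta a_j+\delta\nu\le6\delta a_j+13\delta\nu .$$
Since $\delta\le1/48$, induction gives $a_j\le(6\delta)^ja_0+\nu$. In particular, $a_j\le\Pi/T$ for all $j$, and $a_k\le\Pi V^{-3}$.

**Removing the modification.** By (A.5), Markov's inequality and a union bound, the modification is invoked with probability at most
$$kV\cdot\frac\Pi{T^2r_0^2}\le\Pi VT^{-2}.$$
Outside this event, $\Psi_t(Y^0)=Y^k$. Finally,
$$\mathbb E\,\varphi(Y^k-X)\le TK^2\sqrt V\,a_k\le\Pi\,TV^{-5/2}.$$
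Adding the last two bounds proves the lemma. ∎

## B Proof of Theorem 5.2

**Step 1: Small perturbations of the equation.** Suppose $a=\|A^{-1}\xi\|\le\alpha/(16L_H)$. Consider the continuous map
$$h\mapsto-A^{-1}\xi-\big[A^{-1}\nabla F(x^\star+h)-h\big].$$
The bracket has norm at most $L_H\|h\|^2/2$. The map therefore sends the ball of radius $(1+2L_Ha)a$ into itself. By Brouwer's theorem it has a fixed point in that ball, and so
$$\|G^{-1}(-\xi)-x^\star\|\le(1+\alpha/8)\,\|A^{-1}\xi\|. \tag{B.1}$$

**Step 2: Algorithm 2 on a good event.** Assume the hypotheses of Theorem 5.1, with $\rho(x,y)=\mu\|x-y\|$ and $1/\mu\le K$. Let $\Omega$ be the event that $\|A^{-1}\xi_j\|\le\alpha/(16L_H)$ for every $j$. By Chebyshev's inequality,
$$\mathbb P(\Omega^c)\le\frac{CL_H^2v_\star\log^2K}{\alpha^3n}. \tag{B.2}$$

Modify the auxiliary run in the proof of Theorem 5.1 by adding $\xi_j$ to $b_j$ whenever $\|A^{-1}\xi_j\|>\alpha/(16L_H)$. This replaces $\xi_j$ by a truncated vector $\xi_j'$, which equals either $\xi_j$ or zero. It changes nothing on $\Omega$.

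The derivation of (5.2) and the bound on early stopping remain valid with $\xi_j'$ in place of $\xi_j$. By (B.1), we now have $o\le2\mu\sqrt{v_\star/N}$. Strong convexity gives
$$\mu\|x_J-G^{-1}(-\xi_J')\|\le\|G(x_J)+\xi_J'\|_*.$$
Combining this with (5.1), (5.2) and (B.1), we find that for large $C_1$ the output $\bar x$ of Algorithm 2 satisfies
$$\big(\mathbb E\big[\|\bar x-x^\star\|^2\,\mathbf 1_\Omega\big]\big)^{1/2}\le(1+\alpha)\sqrt{v_\star/n}+K^{-2}. \tag{B.3}$$

The hypotheses of Theorem 5.2 imply $K^{-2}\le\alpha\sqrt{v_\star/n}$. If $L_H=0$, then $\Omega$ is the whole space, and the theorem follows after rescaling $\alpha$.

**Step 3: The safeguard.** Suppose $L_H>0$. Let
$$r_1=\frac{\alpha^2}{L_H\log K},\qquad M=\lceil C_2\log K\rceil,$$
where $C_2$ is a large universal constant. Run Algorithm 2, with accuracy parameter one, on each of $M$ disjoint groups of $\lfloor\alpha n/(2M)\rfloor$ samples. By (B.2), (B.3) and the condition on $n$, each output is within $r_1/3$ of $x^\star$ with probability at least $3/4$.

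Among these outputs, choose the center $x'$ of a smallest ball that contains more than half of them. By Hoeffding's inequality, more than half of the outputs are within $r_1/3$ of $x^\star$, except with probability $e^{-M/8}$. In that case the chosen radius is at most $2r_1/3$, and $\|x'-x^\star\|\le r_1$.

Now run Algorithm 2, with parameter $\alpha$, on the remaining samples. There are at least $(1-\alpha/2)n$ of them. Let $\widehat x_n$ be the projection of its output onto the ball $\{x:\|x-x'\|\le r_1\}$.

When $\|x'-x^\star\|\le r_1$, the projection does not increase the error, and the error is at most $2r_1$. In all cases the error is at most $K^{O(1)}$, because each epoch moves the iterate by at most $2K_1^4$ in the Euclidean norm. Thus (B.2) and (B.3) give
$$\mathbb E\|\widehat x_n-x^\star\|^2\le(1+C\alpha)\frac{v_\star}n+4r_1^2\cdot\frac{CL_H^2v_\star\log^2K}{\alpha^3n}+K^{O(1)}e^{-M/8}.$$
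The second term is at most $C\alpha v_\star/n$. For large $C_2$, the third is at most $\alpha v_\star/n$. Replacing $\alpha$ by $\alpha/C$ completes the proof. ∎
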